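\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath, amsthm, amssymb}

\begin{document}

\begin{center}
{\Large UNIVERSAL INEQUALITIES FOR THE BINOMIAL LAW:\\ A PROOF BY COMPARISON WITH ONE PARABOLA}\\[0.5cm]
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{quote}
{\bf Abstract:} We give a short self-contained proof of the two-sided normal bounds for the binomial distribution function due to Alfers and Dinges, in the form stated by Zubkov and Serov. It covers all $n\geqslant1$, $0<p<1$ and $k=0,\ldots,n-1$, and it identifies the cases of equality. In a logarithmic variable the exponent of the beta integral lies below a parabola to the left of the threshold and above it to the right. The bounds follow on dividing one tail by the other.
\end{quote}

\bigskip

Denote by $X_{n,p}$ the number of successes in $n$ independent trials with success probability $p$, and by
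$$
\Phi(x)=\frac1{\sqrt{2\pi}}\int_{-\infty}^x e^{-u^2/2}\,du
$$
the standard normal distribution function. The Moivre--Laplace theorem approximates $\mathbf{P}\{X_{n,p}\leqslant k\}$ by the value of $\Phi$ at $(k-np)/\sqrt{np(1-p)}$. D.\,Alfers and H.\,Dinges \cite{AD} found that another argument of $\Phi$, the signed square root of a relative entropy, turns this approximation into inequalities valid for every $n$. A.\,M.\,Zubkov and A.\,A.\,Serov \cite{ZS} put these inequalities in the form given below and proved them completely. The same statement was conjectured by P.\,Harremo\"es and G.\,Tusn\'ady \cite{HT} under the name of the intersection property.

The proof in \cite{ZS} treats the difference between the two sides as a function of $p$ and shows that its derivative changes sign once. For this the signed root is differentiated, and the function
$$
p\mapsto\frac{(p-\alpha)^2}{(1-p)^2H(\alpha,p)},\qquad 0<\alpha<1,
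$$
with $H$ as defined below, is shown to be monotone by two further differentiations and a study of signs on each side of $p=\alpha$. Harremo\"es \cite{H} reaches the result through more general inequalities for the negative binomial and gamma laws, in whose proof the method of \cite{ZS} is used again.

In this note $p$ stays fixed, and the two binomial tails are compared directly with the two tails of a single Gaussian curve. The only property to be checked is that $z/(1-z)^2$ increases on $(0,1)$.

\medskip

\textbf{Theorem} (\cite{AD}, \cite{ZS})\textbf{.} \textit{Let $n\geqslant1$ be an integer and $0<p<1$. Write $H(x,p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}$, and put $C_{n,p}(0)=(1-p)^n$, $C_{n,p}(n)=1-p^n$,
$$
C_{n,p}(k)=\Phi\left({\rm sgn}\left(\tfrac kn-p\right)\sqrt{2nH\left(\tfrac kn,p\right)}\right),\quad 0<k<n,
$$
where ${\rm sgn}(0)=0$. Then for $k=0,1,\ldots,n-1$
\begin{equation}
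C_{n,p}(k)\leqslant\mathbf{P}\{X_{n,p}\leqslant k\}\leqslant C_{n,p}(k+1).\label{main}
\end{equation}
Equality holds on the left if and only if $k=0$, and on the right if and only if $k=n-1$.}

\medskip

In particular, $C_{n,p}(k)$ is nondecreasing in $k$, and strictly increasing if $n\geqslant2$.

Several ingredients of the proof are known. The beta integral, its expression through $H$, and the symmetry between the two bounds are as in \cite{ZS}. Comparing distributions whose densities cross once is a classical device; see, e.\,g., \cite[Lemma~4]{H}. The monotonicity of the function $w$ below is of the same kind as \cite[Lemma~2]{H}. The closest argument known to us is that of A.\,Henzi and L.\,D\"umbgen \cite[Section~4]{HD}. They match a beta density at the threshold with a multiple of a normal density of fixed variance and take a ratio of integrals, which gives tail bounds with a linear argument of $\Phi$.

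What we add is to work in a logarithmic variable and to match the two curves at the threshold by the choice of the \emph{variance}. The signed root then appears by itself and is never differentiated. The whole study of the difference as a function of $p$ drops out, and no normalizing constant has to be evaluated.

\medskip

\textsl{Proof.} The two asserted equalities hold by the definition of $C_{n,p}(0)$ and $C_{n,p}(n)$. The rest of the theorem says that
\begin{equation}
\mathbf{P}\{X_{n,p}<k\}<C_{n,p}(k)<\mathbf{P}\{X_{n,p}\leqslant k\},\qquad k=1,\ldots,n-1.\label{strict}
\end{equation}
Fix such a $k$ and put $\alpha=k/n$.

Realize $X_{n,p}$ as the number of points falling in $(0,p]$ among $n$ independent uniform points of $(0,1)$. Then $X_{n,p}\geqslant k$ if and only if the $k$th smallest point is at most $p$. This point has density proportional to $z^{k-1}(1-z)^{n-k}$, that is, to $z^{-1}e^{-nH(\alpha,z)}$. The substitution $z=\alpha e^x$ absorbs the factor $z^{-1}$ and gives
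\begin{equation}
\frac{\mathbf{P}\{X_{n,p}<k\}}{\mathbf{P}\{X_{n,p}\geqslant k\}}
=\frac{\int_t^b e^{-V(x)}\,dx}{\int_{-\infty}^t e^{-V(x)}\,dx}\,,
\qquad t=\ln\frac p\alpha,\quad b=\ln\frac1\alpha,\label{odds}
\end{equation}
where
$$
V(x)=nH(\alpha,\alpha e^x)=-kx+(n-k)\ln\frac{1-\alpha}{1-\alpha e^x}\,,\qquad x<b.
$$

We have
$$
V'(x)=-k+\frac{(n-k)\alpha e^x}{1-\alpha e^x}\,,\qquad
V''(x)=\frac{(n-k)\alpha e^x}{(1-\alpha e^x)^2}\,.
$$
Thus $V(0)=V'(0)=0$, and by Taylor's formula
$$
V(x)=\tfrac12\,x^2w(x),\qquad w(x)=2\int_0^1(1-s)V''(sx)\,ds.
$$
Since $V''$ is positive and strictly increasing on $(-\infty,b)$, so is $w$. Put $\lambda=\sqrt{w(t)}$. Then, except at the point $x=0$,
\begin{equation}
V(x)<\tfrac12\lambda^2x^2\quad\text{for }x<t,\qquad
V(x)>\tfrac12\lambda^2x^2\quad\text{for }t<x<b.\label{parabola}
\end{equation}
Inserting this in (\ref{odds}) and extending the upper integral to infinity, we get
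$$
\frac{\mathbf{P}\{X_{n,p}<k\}}{\mathbf{P}\{X_{n,p}\geqslant k\}}
<\frac{\int_t^\infty e^{-\lambda^2x^2/2}\,dx}{\int_{-\infty}^t e^{-\lambda^2x^2/2}\,dx}
=\frac{\Phi(-\lambda t)}{1-\Phi(-\lambda t)}\,,
$$
and hence $\mathbf{P}\{X_{n,p}<k\}<\Phi(-\lambda t)$. This is the left inequality in (\ref{strict}), because
$$
-\lambda t=-{\rm sgn}(t)\sqrt{2V(t)}={\rm sgn}(\alpha-p)\sqrt{2nH(\alpha,p)}.
$$

The right inequality is the left one applied to the number of failures: since $H(1-\alpha,1-p)=H(\alpha,p)$,
$$
\mathbf{P}\{X_{n,p}\leqslant k\}=1-\mathbf{P}\{X_{n,1-p}<n-k\}>1-C_{n,1-p}(n-k)=C_{n,p}(k).
$$
This completes the proof.

\medskip

\textsl{Remark.} If the upper limit $b$ is kept when (\ref{parabola}) is inserted in (\ref{odds}), the bound for the ratio becomes $(\Phi(\lambda b)-\Phi(\lambda t))/\Phi(\lambda t)$. So for $0<p<1$ and $k=1,\ldots,n-1$ the same argument gives the explicit refinement
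$$
\mathbf{P}\{X_{n,p}<k\}<1-\frac{1-C_{n,p}(k)}{\Phi\left(\lambda\ln\frac nk\right)}<C_{n,p}(k),
$$
where
$$
\lambda=\frac{\sqrt{2nH(k/n,p)}}{|\ln(np/k)|}\quad\text{if }k\neq np,\qquad
\lambda=\sqrt{\frac{nk}{n-k}}\quad\text{if }k=np.
$$
Replacing $(k,p)$ by $(n-k,1-p)$ refines the other inequality in (\ref{strict}).

\end{document}
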